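# How many age classes does frequency dependent mortality need? A first order barrier and, for analytic life tables, a way around it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argasinski and Broom (2021) approximated age structured replicator dynamics by a chain of ODEs, which they wished to keep short. We ask how short such a system can be when the game mortality is a continuous, non-constant function of age. The error is that of cohort survival over a bounded range of ages, in the worst case over histories of the game. We first prove that their chain is at best first order accurate, however its survival functions are tuned. The same holds for every network of $m$ classes in which the game changes only the death rates: the error is at least $c/m$. We then construct a chain with non-negative rates in which individuals can also move to younger classes. For positive vital rates that are holomorphic in a sufficiently large disc, its error is exponentially small in $m$. This accuracy extends to the nonlinear replicator dynamics with Lipschitz payoffs on bounded time intervals. Finally, no system of $m$ ODEs, linear or not, reproduces population size under all birth and game histories with error below $(Cm)^{-m}$. For polynomial mortality bounded away from zero, the optimal number of equations for error $\varepsilon$ therefore has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, compared with $1/\varepsilon$ for the original chain.

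## 1 Introduction

Demography describes a population by a density over ages, while evolutionary game theory works with finitely many frequencies. Argasinski and Broom (2021) joined the two by dividing life into classes and writing one ODE for each class and strategy. They rejected a reduction to simple delay equations, because mortality in a game depends on a trajectory that is not known in advance. Their systems are large, and they recommend taking the classes as wide as accuracy permits. This leaves open how many equations are really needed.

The difficulty is that a chain spreads individuals of equal age over many classes. Age specific mortality then selects among them, as in the frailty models of Vaupel et al. (1979), although here the heterogeneity is an artefact. If risk grows with age, the survivors of a dangerous period appear too young. We show that tuning death rates or survival probabilities cannot remove this bias. For analytic life tables, changing where the survivors go removes it almost completely.

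### 1.1 The chain of age classes

Let $u(t)$ describe the state of the game, for example the frequency of Hawks. The McKendrick von Foerster model with birth rate $B$ is
$$\partial_t n+\partial_a n=-d(a,u(t))\,n,\qquad n(t,0)=B(t).\tag{1}$$
With classes of width $1/\lambda$, the discretization of Argasinski and Broom reads
$$\dot x^0=B-\lambda x^0,\qquad \dot x^i=\lambda\big(s^{i-1}(u)x^{i-1}-x^i\big),\tag{2}$$
where $s^i(u)=1-d(i/\lambda,u)/\lambda$ and nobody survives the last class. Covering the ages up to $A$ takes about $\lambda A$ classes. All flows are non-negative, so (2) can be rescaled to a replicator equation on a simplex.

### 1.2 Earlier approaches to finite dimensional reduction

Exact reduction to ODEs requires special vital rates (Diekmann et al. 2020). Approximate reductions with non-negative flows use the linear chain trick and its extension to networks (Hurtado and Kirosingh 2019). Ritschel (2025) proves their convergence for fixed delay kernels.

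Such models are usually regarded as first order methods, in view of the theorem of Godunov (1959) on monotone schemes and the inequality of Aldous and Shepp (1987). The latter says that the absorption time of a Markov chain with $m$ transient states has squared coefficient of variation at least $1/m$. Higher accuracy has been obtained by giving up non-negative flows, as in pseudospectral methods (Breda et al. 2016) and matrix exponential delays (Battagliola and Peralta 2026). The Escalator Boxcar Train (de Roos 1988, Brännström et al. 2013) avoids spreading, but it repeatedly stops the ODE to introduce new cohorts.

The inequality of Aldous and Shepp is the closest earlier lower bound, and we borrow their idea of summing squared jumps along a path. It concerns the precision of a waiting time, and does not by itself limit the accuracy of survival. Our construction has a noisy class index and yet reproduces survival almost exactly. It combines the Poisson representation (Gardiner and Chaturvedi 1977), Doob's transform and intertwining (Rogers and Pitman 1981). Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths (DeVore et al. 1989).

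## 2 Structure of the paper

We define the error and state the first order barrier. We then give the improved chain, extend it to competing strategies and bound the accuracy of arbitrary ODE systems. An explicit example closes the results. The theorems are proved in Appendices A–E. Throughout, $c$ and $C$ are positive constants that may depend on the continuous model but not on its discretization.

## 3 Results

### 3.1 Compartment models and their error

A *compartment model* with $m$ classes is a system
$$\dot x=Q(u(t))x+B(t)\alpha,\qquad x\in\mathbb R^m .$$
Here $\alpha$ is a probability vector, and the off-diagonal entries of $Q(u)$ are non-negative transfer rates. Column $i$ sums to $-\mu^i(u)$, where $\mu^i(u)\ge0$ is the death rate. The dependence on $u$ is arbitrary. The solution operators of $\dot x=Q(u)x$ are contractions in $\ell^1$.

Fix a range of ages $[0,A]$. In (1), the surviving fraction of a cohort born at time $0$ is
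$$S_u(t)=\exp\Big(-\int_0^t d(a,u(a))\,da\Big).$$
The model predicts $y_u(t)=\sum_i x^i(t)$, where $x(0)=\alpha$ and $B=0$. Its *error* is
$$\varepsilon=\sup_u\ \sup_{0\le t\le A}|y_u(t)-S_u(t)|,$$
with the supremum over piecewise constant histories $u$.

All lower bounds use the following assumption.

**(H)** We have $u\in[0,1]$ and $d(a,u)=d_b(a)+u\,d_g(a)\ge0$. The background mortality $d_b$ and the game mortality $d_g$ are continuous on $[0,A]$, and $d_g$ is not constant.

### 3.2 The first order barrier

**Theorem 1.** *Assume (H).*

*(a) For all sufficiently large $\lambda$, the chain (2) has error at least $c/\lambda$, for any number of classes and any survival functions $s^i:[0,1]\to[0,1]$.*

*(b) Every compartment model with $m$ classes whose transfer rates do not depend on $u$ has error at least $c/m$.*

*If $d$ is positive and twice continuously differentiable in $a$, both orders are attained by chains with $m=\lceil2\lambda A\rceil$ classes.*

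The proofs are in Appendices A and B. Part (a) uses only histories with at most one change. Part (b) allows unequal class widths, shortcuts, cycles and arbitrarily large rates.

### 3.3 A chain with setbacks

Fix $R>A$ and $\Lambda\ge1$. Call a function $G$ *admissible* if it is holomorphic in $|z|<2R$, positive on $[0,R]$, and
$$\|G\|:=\sup_{|z|<2R}|G(z)|\le\Lambda\min_{[0,R]}G .$$
Positive polynomials and the Gompertz–Makeham and Siler laws are admissible for a suitable $\Lambda$.

In this subsection $u$ ranges over any set. Suppose that every $d(\cdot,u)$ is admissible, with $\|d(\cdot,u)\|\le M$. Put
$$H(a)=\Big(1-\frac a{2R}\Big)^{2MR},\qquad -\frac{H'(a)}{H(a)}-d(a,u)=\sum_{p\ge0}c_p(u)a^p .\tag{3}$$
Since $-H'/H=M\sum_p(a/2R)^p$, Cauchy's estimate gives
$$0\le c_p(u)\le2M(2R)^{-p}.\tag{4}$$

Let $\lambda=m/R$ and $(i)_p=i(i-1)\cdots(i-p+1)$. For a power series $F=\sum_pF_pa^p$ define
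$$\mathcal TF(i)=\sum_pF_p\frac{(i)_p}{\lambda^p},\qquad h_i=\mathcal TH(i),\qquad G^i=\frac{\mathcal T(GH)(i)}{h_i}.$$
The number $G^i$ is the value assigned to $G$ in class $i$. For $G=1$ it equals $1$.

The classes are $0,\dots,m-1$, and newborns enter class $0$. An individual in class $i$ undergoes the following events.

| Event | Rate |
|---|---|
| ageing to $i+1$ (death if $i=m-1$) | $\lambda h_{i+1}/h_i$ |
| setback to $i-p$, for $1\le p\le i$ | $c_p(u)\,(i)_p\lambda^{-p}\,h_{i-p}/h_i$ |
| death | $d(\cdot,u)^i$ |

**Theorem 2.** *Let $\omega=(A/R)e^{1-A/R}<1$. There is an absolute constant $C_0$ such that, under the assumptions of this subsection and for $m\ge C_0(1+MR)^2\Lambda^2$, all these rates are non-negative. For every admissible $G$ the values $G^i$ are positive, and the cohort solution satisfies*
$$\Big|\sum_iG^ix^i(t)-G(t)S_u(t)\Big|\le7\|G\|e^{4MR}\omega^m$$
*for all histories and all $t\le A$. In particular $\varepsilon\le7e^{4MR}\omega^m$.*

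The proof is in Appendix C. Taking $G$ to be a fertility schedule shows that reproduction is approximated as accurately as survival.

### 3.4 The extension to competing strategies

Consider $w$ strategies whose payoffs depend on a finite list $Z=(Z_{jl})$ of age weighted counts:
$$\partial_tn_j+\partial_an_j=-d_j(a,Z)n_j,\qquad n_j(t,0)=F_j(Z),\qquad Z_{jl}=\int g_{jl}(a)n_j(t,a)\,da .\tag{5}$$
We take $g_{j0}=1$, so the population size is $n=\sum_jZ_{j0}$ and the strategy frequencies are $p_j=Z_{j0}/n$. Fertility payoffs and logistic suppression of recruitment are included in $F_j$.

Let $Q_j(Z)$ be the matrix of Section 3.3 for $d_j$, and let $e_0$ be the unit vector of class $0$. The discretization of (5) is
$$\dot x_j=Q_j(\hat Z)x_j+F_j(\hat Z)e_0,\qquad \hat Z_{jl}=\sum_ig_{jl}^ix_j^i .\tag{6}$$
Its initial state is $x_j(0)=\int\pi(a)n_j(0,a)\,da$, where
$$\pi_i(a)=\frac{h_iP_i(a)}{H(a)},\qquad P_i(a)=e^{-\lambda a}\frac{(\lambda a)^i}{i!}.\tag{7}$$

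**Theorem 3.** *Let all $g_{jl}$ and $d_j(\cdot,Z)$ be admissible, with $\|d_j(\cdot,Z)\|\le M$. Let $Z\mapsto d_j(\cdot,Z)$ be Lipschitz in this norm, and let each $F_j$ be non-negative, bounded and Lipschitz. Take a solution of (5) whose initial densities are non-negative, integrable, not all zero and supported in $[0,A-T]$. Then for large $m$, system (6) reproduces $Z$, $n$ and all $p_j$ on $[0,T]$ with error at most $C\omega^m$.*

The proof is in Appendix D. It requires no smoothness of the initial densities.

System (6) has the same replicator form as system $S_a$ of Argasinski and Broom. Write $x_j=np_ja_j$, where $n$ and $p_j$ now refer to (6) and $a_j$ is a probability vector. Put $b_j=F_j/(np_j)$, $r_j=b_j-\sum_ia_j^i\mu_j^i$ and $\bar r=\sum_jp_jr_j$. Then
$$\dot a_j=Q_ja_j+b_je_0-r_ja_j,\qquad \dot p_j=p_j(r_j-\bar r),\qquad \dot n=n\bar r .$$

### 3.5 A limit for all systems of ODEs

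Now drop both linearity and positivity. Consider any system $\dot x=\Phi(x,u,B)$ in $\mathbb R^m$, with a fixed initial state, locally Lipschitz $\Phi$ and solutions defined on $[0,A]$. Let an arbitrary function of $(x(t),u(t))$ estimate the size of an initially empty population governed by (1).

**Theorem 4.** *Under (H), there are a piecewise constant history $u$ and a piecewise continuous birth rate $0\le B\le1$ for which the estimate at time $A$ is wrong by at least $(Cm)^{-m}$.*

The proof is in Appendix E. By superposition of cohorts, a compartment model estimates this population size to within $A\varepsilon$. Hence every compartment model has $\varepsilon\ge(Cm)^{-m}$, and Theorem 2 is optimal up to a factor $\log m$ in the exponent. For polynomials this factor disappears.

**Corollary.** *(i) Assume (H), with $d_b,d_g$ polynomials and $d\ge c>0$ for all $a\ge0$. The least number of classes giving error $\varepsilon$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

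*(ii) Let $d(\cdot,u)$ be entire, with $|d(z,u)|\le Ce^{\gamma|z|}$ and $d(a,u)\ge ce^{\gamma a}$ for $a\ge0$, where $\gamma>0$. Then a number of classes polynomial in $\log(1/\varepsilon)$ gives error $O(\varepsilon)$ at all ages $t\ge0$.*

*Proof.* (i) If the degrees are at most $k$, take $R=m^{1/(8k+4)}$. We may choose $M,\Lambda=O(R^k)$, so the threshold in Theorem 2 is $O(\sqrt m)$. The error is at most $7e^{4MR}(eA/R)^m\le e^{-cm\log m}$. Theorem 4 gives the converse.

(ii) Choose $A$ with $e^{\gamma A}=C\log(1/\varepsilon)$, so that $S_u(A)\le\varepsilon$, and take $R=2A$. We may choose $M,\Lambda=O(\log^4(1/\varepsilon))$. For small $\varepsilon$, the choice $m=\lceil\log^{17}(1/\varepsilon)\rceil$ gives error at most $\varepsilon$ up to age $A$. Afterwards $y_u$ and $S_u$ stay in $[0,2\varepsilon]$, since both are non-increasing. ∎

### 3.6 An example with linearly increasing risk

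Let individuals of age $a$ fight at rate $a$, and let each fight be fatal with probability $u$. Thus $d(a,u)=ua$. Put
$$\lambda=2\sqrt m,\qquad\theta_0=0,\qquad\theta_{i+1}=\frac{i+1}{\lambda-\theta_i}.$$
By induction, $0\le\theta_i\le\lambda/2$ for $i\le m$.

In class $i$, let individuals advance at rate $\lambda-\theta_i$ and fight at rate $\theta_i$. If survivors of a fight move one class forward, we obtain (2) with $s^i=1-u\theta_i/\lambda$, and Theorem 1(a) applies. If they move one class *back*, we obtain
$$\dot x^i=(\lambda-\theta_{i-1})x^{i-1}-\lambda x^i+(1-u)\theta_{i+1}x^{i+1},\qquad x^{-1}=x^m=0.\tag{8}$$

To estimate the error of (8), set $\pi_i(a)=e^{a^2/2}P_i(a)\prod_{k<i}(1-\theta_k/\lambda)$. Direct calculation gives
$$a\pi_i=\theta_{i+1}\pi_{i+1},\qquad \pi_i'=(\lambda-\theta_{i-1})\pi_{i-1}-\lambda\pi_i+a\pi_i .$$
So $S_u(t)\pi(t)$ solves (8), apart from a term of size at most $A\pi_{m-1}$ in the last equation. Also $\sum_{i<m}\pi_i$ starts at $1$ and has derivative $(a-\lambda+\theta_{m-1})\pi_{m-1}$. Contraction in $\ell^1$ therefore gives
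$$\varepsilon\le A(2A+\lambda)e^{A^2/2}\max_{a\le A}P_{m-1}(a)\le(C/m)^{m/2}.$$

For $A=1$ and $m=50$, the first bound is below $10^{-11}$. By Theorem 4, chain (8) uses asymptotically at most twice as many equations as the best possible ODE system.

## 4 Discussion

The first order accuracy of age class models is not forced by non-negative flows. It is forced, for every mortality satisfying (H), by either of two modelling conventions. One is that all survivors advance along a chain of equal classes. The other is that the game changes death rates only.

Setbacks avoid the barrier because they keep the distribution of a cohort over the classes almost independent of what the cohort has experienced. A class is then no longer an interval of ages. What is recovered accurately is population size and other analytic averages over age, so there is no conflict with the results of Godunov or of Aldous and Shepp.

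Three limitations remain. The construction does not cover sharp windows of activity, such as those in the sex ratio example of Argasinski and Broom. Theorem 3 concerns bounded time intervals. The lower bounds concern the worst history of the game, so a model fitted to one known trajectory may do better on that trajectory.

## Appendix A: The barrier for the original chain

Suppose that Theorem 1(a) fails. Then $\lambda\varepsilon\to0$ along a sequence of chains with $\lambda\to\infty$. For a finite chain, put $s^i=0$ from the last class onwards.

Let $N_t$ be a Poisson process of rate $\lambda$, and put $\zeta_t=(N_t-\lambda t)/\sqrt\lambda$. For $k\in\{0,1\}$, let $S_k$ be the true survival under $u\equiv k$, and set
$$\ell_k(n,n')=\prod_{n\le i<n'}s^i(k),\qquad \ell_k(n)=\ell_k(0,n),$$
with $\ell_k(n)=1$ for $n<0$. The sequence $\ell_k$ is non-increasing, and $|\mathbb E\ell_k(N_t)-S_k(t)|\le\varepsilon$.

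**1) Local behaviour of survival.** We claim that for $0<t<A$,
$$\sqrt\lambda\,\big(\ell_k(N_t)-S_k(t)\big)-S_k'(t)\zeta_t\to0\quad\text{in }L^4.\tag{A1}$$
Drop the index $k$ and put $\delta=\lambda^{-1/2}$. Define the monotone function
$$\varphi_\lambda(z)=\sqrt\lambda\,\big(\ell(\lfloor\lambda t+z\sqrt\lambda\rfloor)-\ell(\lfloor\lambda t\rfloor)\big).$$

Let $J\subset(0,A)$ be a compact interval with $t$ in its interior. Uniformly for $r\in J$ and large $\lambda$, the event
$$\{\lambda r-\sqrt\lambda\le N_r\le\lambda r,\quad N_{r+3\delta}-N_r\ge2\sqrt\lambda\}$$
has probability at least $c$. Since $\ell$ is monotone,
$$\ell(\lfloor\lambda r\rfloor)-\ell(\lfloor\lambda r+\sqrt\lambda\rfloor)\le C\,\mathbb E[\ell(N_r)-\ell(N_{r+3\delta})]\le C\delta .$$
Summing over consecutive intervals gives $|\varphi_\lambda(z)|\le C(1+|z|)$ when $t+z\delta\in J$. For other $z$, the same bound follows from $|\varphi_\lambda|\le\sqrt\lambda$.

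By Helly's theorem, every subsequence has a further subsequence converging to a monotone $\varphi$ at its continuity points. For fixed $y$, the variable $(N_{t+y\delta}-\lambda t)/\sqrt\lambda$ has bounded moments and converges in law to $y+\sqrt t\,\mathcal N$, with $\mathcal N$ standard normal. Hence
$$\mathbb E\varphi(y+\sqrt t\,\mathcal N)-\mathbb E\varphi(\sqrt t\,\mathcal N)=\lim\sqrt\lambda\,\mathbb E[\ell(N_{t+y\delta})-\ell(N_t)]=S'(t)y .$$

Convolution with a Gaussian is injective on tempered distributions, since its Fourier transform has no zeros. So $\varphi(z)-S'(t)z$ is constant. Monotone functions converge locally uniformly when their limit is continuous, and $\varphi_\lambda(0)=0$, so the constant is zero.

Thus $\varphi_\lambda(z)\to S'(t)z$ locally uniformly along the whole sequence. The linear growth bound gives $\varphi_\lambda(\zeta_t)-S'(t)\zeta_t\to0$ in $L^4$. Taking expectations yields $\sqrt\lambda\,(S(t)-\ell(\lfloor\lambda t\rfloor))\to0$, and (A1) follows.

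**2) Four histories.** Since $d_g$ is continuous and not constant, there are $0<t_1<t_2<A$ with $d_g(t_1)\ne0$ and $d_g(t_2)\ne d_g(t_1)$. Put
$$U_k=\frac{\ell_k(N_{t_1})}{S_k(t_1)},\qquad V_k=\ell_k(N_{t_1},N_{t_2})\frac{S_k(t_1)}{S_k(t_2)} .$$
The history equal to $k$ before $t_1$ and to $k'$ afterwards gives $\mathbb E[U_kV_{k'}]=1+O(\varepsilon)$. Combining the four choices,
$$\mathbb E[(U_1-U_0)(V_1-V_0)]=O(\varepsilon).\tag{A2}$$

By (A1),
$$\sqrt\lambda\,(U_k-1)+d(t_1,k)\zeta_{t_1}\to0\quad\text{in }L^4.$$
In particular $\mathbb P(U_k<1/2)=O(\lambda^{-2})$. The variable $V_k$ is bounded, and outside this event it equals $\ell_k(N_{t_2})/(S_k(t_2)U_k)$. Applying (A1) at $t_2$ gives
$$\sqrt\lambda\,(V_k-1)+d(t_2,k)\zeta_{t_2}-d(t_1,k)\zeta_{t_1}\to0\quad\text{in }L^2 .$$
As $\mathbb E\zeta_{t_1}^2=\mathbb E\zeta_{t_1}\zeta_{t_2}=t_1$, we conclude that
$$\lambda\,\mathbb E[(U_1-U_0)(V_1-V_0)]\to t_1d_g(t_1)\big(d_g(t_2)-d_g(t_1)\big)\ne0 .$$
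This contradicts (A2) and $\lambda\varepsilon\to0$. ∎

## Appendix B: The barrier for arbitrary networks

**1) Reduction to linear death rates.** Since transfers do not depend on $u$, the prediction $y_u(t)$ is the expectation of $\exp(-\int_0^t\mu^{X_b}(u(b))\,db)$ for a fixed Markov chain $X$. Every measurable history in $[0,1]$ is a weak-* limit of piecewise constant histories with values $0$ and $1$. By bounded convergence, the model with death rates $(1-u)\mu(0)+u\mu(1)$ has error at most $\varepsilon$ for all measurable histories. We work with this model.

From now on, let $X$ be killed at the rates corresponding to $u=1/2$. Write $\mathcal L=Q(1/2)^{\mathsf T}$ for its generator, $x(s)$ for its distribution and $\chi_s$ for the indicator of being alive at time $s$. Put $\Delta=\mu(1)-\mu(0)$, with $\Delta=0$ after death. The symbol $\mathbb E_i$ denotes expectation from class $i$.

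**2) Exposure to the game is almost deterministic.** Choose $s_1<s_2<A$ with $d_g(s_1)\ne d_g(s_2)$. Choose $\tau_0>0$ with $s_2+2\tau_0\le A$, and a nonzero smooth $v\ge0$ supported in $(0,\tau_0)$ with $|v|,|v'|\le1/2$. If $\tau_0$ is small, then
$$\eta(s)=\int v(b)d_g(s+b)\,db$$
satisfies $\eta(s_1)\ne\eta(s_2)$. Set
$$Y=\int v(b)\Delta(X_b)\,db,\qquad \tilde Y=-\int v'(b)\Delta(X_b)\,db .$$

Let $s\in[s_1,s_2]$ and $\tau\in[\tau_0,2\tau_0]$. For $\sigma\in\{-1,0,1\}$, the history $1/2+\sigma v(\cdot-s)$ gives
$$\sum_ix^i(s)\,\mathbb E_i\big[\chi_\tau e^{-\sigma(Y-\eta(s))}\big]=S_{1/2}(s+\tau)+O(\varepsilon).$$
Take the second difference in $\sigma$ and use $e^z+e^{-z}-2\ge z^2$. Repeating with $-v'$ in place of $v$, we obtain
$$\sum_ix^i(s)\,\mathbb E_i\Big[\chi_\tau\big((Y-\eta(s))^2+(\tilde Y-\eta'(s))^2\big)\Big]\le C\varepsilon .\tag{B1}$$

**3) The classes must act as a clock.** Let $\psi$ be the square of a smooth function supported in $(\tau_0,2\tau_0)$, with $\int\psi=1$. Then $\psi'^2\le C\psi$. Define
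$$W_i=\int\psi(\tau)\,\mathbb E_i\chi_\tau\,d\tau>0,\qquad \theta_i=\frac1{W_i}\int\psi(\tau)\,\mathbb E_i[\chi_\tau Y]\,d\tau ,$$
and put $\phi_i=\theta_i-\eta(s)$. Jensen's inequality and (B1) give
$$V(s):=\sum_ix^i(s)W_i\phi_i^2\le C\varepsilon .\tag{B2}$$

Survival is non-increasing in $\tau$, so $\mathcal LW=\int\psi\,\partial_\tau e^{\tau\mathcal L}\mathbf 1\,d\tau\le0$. Regarding $\Delta$ as a diagonal matrix, we also have
$$W\theta=\iint\psi(\tau)v(b)\,e^{b\mathcal L}\Delta e^{(\tau-b)\mathcal L}\mathbf 1\,db\,d\tau .$$
On the vector $e^{b\mathcal L}\Delta e^{(\tau-b)\mathcal L}\mathbf 1$, the operator $\mathcal L$ acts as $\partial_b+\partial_\tau$. Integration by parts therefore gives
$$\rho_i:=\mathcal L(W\phi)_i-\eta'W_i=\int\mathbb E_i\Big[\chi_\tau\big(-\psi'(\tau)(Y-\eta)+\psi(\tau)(\tilde Y-\eta')\big)\Big]d\tau .$$
The Cauchy–Schwarz inequality, the bound $\psi'^2\le C\psi$ and (B1) imply $\sum_ix^i\rho_i^2/W_i\le C\varepsilon$.

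Let $\Gamma_i=\sum_{j\ne i}\mathcal L_{ij}W_j(\theta_j-\theta_i)^2$. Using $\phi_j^2=(\phi_j-\phi_i)^2+2\phi_i\phi_j-\phi_i^2$, we find
$$V'=\sum_ix^i\big(\Gamma_i+2\phi_i\rho_i-\phi_i^2(\mathcal LW)_i\big)\ge\sum_ix^i\Gamma_i-C\varepsilon ,$$
because $2|\phi_i\rho_i|\le W_i\phi_i^2+\rho_i^2/W_i$. Together with (B2), this yields
$$\int_{s_1}^{s_2}\sum_ix^i(s)\Gamma_i\,ds\le C\varepsilon .\tag{B3}$$

**4) A clock with $m$ states is noisy.** For $s\le s_2$ we have $W_j\ge\mathbb E_j\chi_{A-s}$. By the Markov property, the left side of (B3) is thus at least
$$\mathbb E\Big[\chi_A\sum_{s_1<s\le s_2}(\theta_{X_s}-\theta_{X_{s-}})^2\Big].$$
Erasing loops from a path leaves fewer than $m$ of its jumps, and these still join $X_{s_1}$ to $X_{s_2}$. By Cauchy–Schwarz, the sum is at least $(\theta_{X_{s_2}}-\theta_{X_{s_1}})^2/m$.

The same bound on $W$, with (B2), gives $\mathbb E[\chi_A(\theta_{X_s}-\eta(s))^2]\le C\varepsilon$. Also $\mathbb E\chi_A\ge S_{1/2}(A)-\varepsilon$. Since $\eta(s_1)\ne\eta(s_2)$, the triangle inequality shows that
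$$\mathbb E\big[\chi_A(\theta_{X_{s_2}}-\theta_{X_{s_1}})^2\big]\ge c$$
whenever $\varepsilon$ is below a fixed positive constant. In that case (B3) gives $\varepsilon\ge c/m$. Otherwise this bound is immediate. Theorem 1(b) follows.

**5) Attainment.** Extend $d$ to $a\ge0$ as a positive bounded function with two bounded derivatives in $a$. Use either (2), or the chain with transfer rate $\lambda$ and death rates $d(i/\lambda,u)$. The function
$$\varphi(s,a)=\exp\Big(-\int_s^td(a+b-s,u(b))\,db\Big)$$
satisfies $\partial_s\varphi+\partial_a\varphi=d\varphi$. Its first two derivatives in $a$ are bounded uniformly in $u$.

For either infinite chain, Taylor's formula shows that $\sum_ix^i(s)\varphi(s,i/\lambda)$ has derivative $O(1/\lambda)$. This sum equals $S_u(t)$ at $s=0$ and $y_u(t)$ at $s=t$. Keeping only $\lceil2\lambda A\rceil$ classes changes $y_u$ by at most $\mathbb P(N_A\ge2\lambda A)\le1/(\lambda A)$. ∎

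## Appendix C: Positivity and accuracy of the chain with setbacks

**1) Positivity.** Let $1\le i\le m$ and $a_i=i/\lambda\le R$. The number $\mathcal TF(i)$ is $i!\lambda^{-i}$ times the coefficient of $z^i$ in $e^{\lambda z}F(z)$. Cauchy's formula on the circle $z=a_ie^{\sqrt{-1}\,\vartheta}$ gives
$$\mathcal TF(i)=\int_{-\pi}^{\pi}F(z)K_i(\vartheta)\,d\vartheta,\qquad \int_{-\pi}^{\pi} K_i=1,$$
where, by Stirling's inequality,
$$|K_i(\vartheta)|=\frac{i!\,e^{i\cos\vartheta}}{2\pi i^i}\le\sqrt i\,e^{-i\vartheta^2/5}.$$

On $|z|\le R$ we have $|H'/H|\le2M$ and $|G'|\le\|G\|/R$. Also $a_i/R\le\sqrt{i/m}$. With $\kappa=(1+2MR)/\sqrt m$, it follows that
$$\Big|\frac{G(z)H(z)}{H(a_i)}-G(a_i)\Big|\le\|G\|\Big(e^{2Ma_i|\vartheta|}-1+\frac{a_i|\vartheta|}R\Big)\le\|G\|\big(e^{\kappa\sqrt i\,|\vartheta|}-1\big).$$
For $\kappa\le1$, the integral of the last expression against $|K_i|$ is at most an absolute constant times $\kappa\|G\|$.

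If $C_0$ is large, every admissible $G$ therefore satisfies
$$\tfrac12G(a_i)H(a_i)\le\mathcal T(GH)(i)\le\tfrac32G(a_i)H(a_i).$$
This is also true for $i=0$, where $\mathcal TF(0)=F(0)$. Since $e^{-2Ma}\le H(a)\le1$ on $[0,R]$, we obtain
$$\tfrac12e^{-2MR}\le h_i\le\tfrac32,\qquad 0<G^i\le3\|G\|\qquad(0\le i\le m).\tag{C1}$$
By (4) and (C1), all rates are non-negative.

**2) The intertwining relation.** The definition of $\mathcal T$ gives
$$\mathcal T(F')(i)=\lambda\big(\mathcal TF(i+1)-\mathcal TF(i)\big),\qquad \mathcal T(a^pF)(i)=(i)_p\lambda^{-p}\,\mathcal TF(i-p),$$
where the last expression is zero for $p>i$. Multiply the second identity in (3) by $H$ and apply $\mathcal T$. This shows that the total rate of leaving class $i$ is $\lambda-c_0(u)$, so $Q_{ii}=c_0-\lambda$.

From (7) and $P_i'=\lambda(P_{i-1}-P_i)$,
$$\pi_i'-d\,\pi_i=\lambda\frac{h_i}{h_{i-1}}\pi_{i-1}-\lambda\pi_i+\sum_{p\ge0}c_pa^p\pi_i ,$$
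with the first term absent for $i=0$. When $i+p<m$ we have
$$a^p\pi_i=(i+p)_p\,\lambda^{-p}\frac{h_i}{h_{i+p}}\,\pi_{i+p}.$$
So, for $p\ge1$, the term $c_pa^p\pi_i$ is exactly the setback flow from $i+p$ to $i$. The vector $\pi=(\pi_0,\dots,\pi_{m-1})$ therefore satisfies
$$\pi'-d\,\pi=Q(u)\pi+r,\qquad r_i=\pi_i\sum_{p\ge m-i}c_pa^p .\tag{C2}$$

**3) Truncation errors.** Put $q=R/A>1$ and let $a\le A$. Then
$$\sum_{i\ge0}q^{i-m}(i)_p\lambda^{-p}P_i(a)=q^{-m}e^{\lambda a(q-1)}(qa)^p\le\omega^mR^p .\tag{C3}$$
By (4), the sum defining $r_i$ is at most $2Mq^{i-m}$. Using (C1) and (C3) with $p=0$,
$$\|r\|_1\le3Me^{2MA}\omega^m .\tag{C4}$$

For $F=GH$ we have $\|F\|\le4^{MR}\|G\|$ and $\sum_p|F_p|R^p\le2\|F\|$. The factorial moments of the Poisson distribution give $\sum_{i\ge0}P_i(a)\mathcal TF(i)=F(a)$, with absolute convergence by (C3). By (C3) again, the terms with $i\ge m$ contribute at most $2\|F\|\omega^m$. Dividing by $H(a)$,
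$$\Big|\sum_{i<m}G^i\pi_i(a)-G(a)\Big|\le2\|G\|e^{4MR}\omega^m .\tag{C5}$$

Finally $\pi(0)=e_0$. By (C2), (C4) and contraction in $\ell^1$,
$$\|x(t)-S_u(t)\pi(t)\|_1\le3MAe^{2MA}\omega^m\le\tfrac32e^{4MR}\omega^m .$$
Combining this with (C1) and (C5) proves Theorem 2. ∎

## Appendix D: The nonlinear system

System (6) has a global non-negative solution, since its transfer rates are non-negative and its birth rates are non-negative and bounded. Up to time $T$, all ages in (5) are at most $A$ and the total population is bounded.

Put $y_j(t)=\int\pi(a)n_j(t,a)\,da$. Differentiation along characteristics, with (C2), (C4) and (C5), gives
$$\dot y_j=Q_j(Z)y_j+F_j(Z)e_0+O(\omega^m),\qquad Z_{jl}=\sum_ig_{jl}^iy_j^i+O(\omega^m).$$
The vector error is measured in $\ell^1$, and $\|y_j\|_1\le C$.

The matrix $Q_j(Z)$ depends on $Z$ only through the coefficients $c_p$. Cauchy's estimate gives $|c_p(Z)-c_p(Z')|\le C(2R)^{-p}|Z-Z'|$. Since $(i)_p\lambda^{-p}\le R^p$, (C1) implies
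$$\|Q_j(Z)-Q_j(Z')\|_{\ell^1\to\ell^1}\le C|Z-Z'|$$
uniformly in $m$.

Let $D(t)=\sum_j\|x_j-y_j\|_1$. Then $D(0)=0$ and $|\hat Z-Z|\le C(D+\omega^m)$. Variation of constants, using the contractions generated by $Q_j(\hat Z(t))$, gives
$$D(t)\le C\omega^m+C\int_0^tD(s)\,ds .$$
Gronwall's inequality proves the estimates for $Z$ and $n$. The estimate for $p_j$ follows because $n(t)\ge e^{-MT}n(0)>0$. ∎

## Appendix E: The bound for arbitrary ODEs

Choose $0<a_1<a_2<A$ with $d_g(a_1)\ne d_g(a_2)$. Put $\tau=a_2-a_1$ and $t_0=A-\tau$. The function
$$E(a)=\int_a^{a+\tau}d_g(b)\,db$$
has nonzero derivative on a compact interval $I\subset(0,t_0)$ around $a_1$. Choose $\beta_0,\beta_1$ so that $\xi(a)=\beta_0+\beta_1e^{-E(a)/m}$ maps $I$ onto $[-1,1]$. Then $|\beta_0|+|\beta_1|\le Cm$ and $|\xi'|\le C$.

Let $P$ be a real polynomial of degree at most $m$ with $\max_{[-1,1]}|P|=1$. Prescribe
$$B(t_0-a)=\tfrac12\big(1+P(\xi(a))\big)\quad(a\in I),$$
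with no other births, and take $u=0$ up to time $t_0$.

The state $x(t_0)\in\mathbb R^m$ depends continuously on $P$, which ranges over the unit sphere of a space of dimension $m+1$. By the Borsuk–Ulam theorem, some pair $P,-P$ produces the same state.

Continue both runs with a constant $u=v\in[0,1]$. The estimates at time $A$ agree. If $\varepsilon_*$ is the supremum of the estimation error over all inputs, the true population sizes differ by at most $2\varepsilon_*$. With $S_0$ denoting survival under $u\equiv0$, this means
$$\Big|\int_IP(\xi(a))\,S_0(a+\tau)\,e^{-vE(a)}\,da\Big|\le2\varepsilon_*\qquad(0\le v\le1).\tag{E1}$$

Expansion in Chebyshev polynomials shows that the absolute values of the coefficients of $P$ sum to at most $C^m$. Therefore
$$P(\xi(a))=\sum_{k=0}^m\gamma_ke^{-kE(a)/m},\qquad \sum_k|\gamma_k|\le(Cm)^m .$$
Applying (E1) with $v=k/m$ and summing gives
$$\int_IP(\xi(a))^2S_0(a+\tau)\,da\le2\varepsilon_*(Cm)^m .$$

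Markov's inequality gives $|P'|\le m^2$ on $[-1,1]$, so $|P|\ge1/2$ on a subinterval of length $1/(2m^2)$. Since $|\xi'|\le C$, the left side is at least $c/m^2$. Enlarging $C$ proves Theorem 4. ∎
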